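\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\def\EE{\mathsf E}
\def\CC{\mathcal C}
\def\DD{\mathcal D}
\def\RR{\mathbb R}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\textbf{A note on quasi-analyticity and jumps \\ of decreasing free-boundaries in finite-horizon \\ optimal stopping of Brownian motion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much spatial smoothness of the gain function forces a decreasing free-boundary to be continuous, in one-sided finite-horizon optimal stopping problems for Brownian motion with continuous value function. Smoothness is measured by bounds $(CnA_n)^n$ on the $n$-th derivative, where $(A_n)$ is increasing. If $\sum 1/(nA_n)=\infty$, the boundary cannot jump. Whenever the series converges we construct a function $g$ in the class, and a bonus paid at maturity, such that the problem with gain $g(x)-t$ has a decreasing boundary with a jump. This happens although the gain has strictly negative drift everywhere before maturity. We deduce that neither of the two monotonicity conditions in De Angelis' continuity theorem for decreasing boundaries can be omitted, even for gains which are $C^\infty$ up to maturity.
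\end{abstract}

\noindent\textbf{MSC2010 Classification:} 60G40, 60J65, 35R35, 26E10.
\vspace{8pt}

\noindent\textbf{Key words:} optimal stopping, discontinuous free-boundaries, Denjoy--Carleman classes, method of mixtures, saddle point method.

\section{Introduction}

This note is about the amount of smoothness of $G$ that prevents jumps of the optimal boundary in the problem
\begin{align}\label{V}
V(t,x):=\sup_{0\le\tau\le T-t}\EE_x\big[G(t+\tau,X_\tau)\big],
\end{align}
where $T$ is finite and $X$ is a one dimensional Brownian motion. We consider one-sided problems, in which it is optimal to stop as soon as $X$ is below a curve $t\mapsto b(t)$.

Continuity of $b$ is a usual first step towards characterising it by an integral equation (cf.~\cite{PS}). General sufficient conditions were given by De Angelis \cite{DA} in terms of the drift $H$ of the gain, and they depend on the direction in which $b$ moves. For an increasing boundary it is essentially enough that $H<0$ at the boundary. For a decreasing one, \cite[Theorem 3.3]{DA} asks that $H_x>0$ and $V_x\ge G_x$ near it. The counterexample discussed there comes from \cite{CP} and has $H\equiv0$ along the jump. It therefore leaves open whether a smooth gain with $H<0$ is enough in the decreasing case too.

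Later work has extended the positive results. Peskir \cite{Pe} showed, for two dimensional diffusions with H\"older coefficients, that smooth fit across a hypothetical jump rules out the jump, and he gave conditions for this smooth fit. Stopping surfaces of jump-diffusions are treated in \cite{CDP}. Under further structural hypotheses the boundary is Lipschitz \cite{DS} or continuously differentiable \cite{DL}.

Jumps with $H<0$ are known in a related setting. After an integration in time and a time reversal, the supercooled Stefan problem becomes an obstacle problem with a decreasing boundary, and this boundary may jump (cf.~\cite{DNS} and \cite[Section 2.2]{Mu}). However, the weight playing the role of $-H$ is not smooth: it is constant between the jumps and equal to a non-constant analytic function on each of them. For constant weight, Engelstein, Kim and Munoz \cite[Theorem 1.3 and Example 9.1]{EKM} proved that a solution on the whole space jumps only if all the liquid freezes at once. They also built a non-trivial local solution for which a whole ball freezes at once. For the elliptic obstacle problem, the contrast between smooth and analytic data goes back to Schaeffer's examples \cite{Sch}.

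Our purpose is to find the exact threshold for problem \eqref{V} in the scale of Denjoy--Carleman classes defined by the bounds $|g^{(n)}|\le (CnA_n)^n$, with $(A_n)$ increasing. We prove that spatial regularity of this kind can replace the two monotonicity conditions of \cite{DA} \emph{if and only if the class is quasi-analytic}. For instance, $A_n=\log(n+2)$ excludes jumps. On the other hand, for every $\eps>0$ jumps occur with $A_n=\log^{1+\eps}(n+2)$, and so they occur in every Gevrey class of order larger than one. The examples have a time independent reward, a constant cost of waiting and a bonus at maturity. We know of no earlier construction of a jump within a prescribed class of this scale.

The positive half is a short consequence of the spatial analyticity of solutions of the heat equation, and the work lies in the examples. The difficulty is at the lower end of the jump. The time derivative of $V-G$ must equal $-H>0$ along the jump, whereas it vanishes along the smooth arc that issues from its lower end. So $V_t$ is discontinuous at that point, and none of this singularity may pass to $G$. To achieve this we take the arc to be a level curve of a mixture of exponential martingales. This is the method of mixtures of Robbins and Siegmund \cite{RS}, closely related to the method of images (cf.~\cite{Le}). We then pass to a stopping problem by integrating in time, as is customary for Stefan problems and Root's barrier (cf.~\cite{CW}, \cite{Mu}). What is new is the choice of the mixing measure, and the estimates of derivatives of all orders that it allows.

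Section 2 fixes the setting. In Section 3 we prove the continuity result and construct the examples, using one regularity statement whose proof occupies Section 4.

\section{Setting and Assumptions}

Let $B$ be a standard Brownian motion with its completed natural filtration, and let $X_s=x+\sqrt2B_s$ under $\mathsf P_x$. The factor $\sqrt2$ makes the generator equal to $\partial_{xx}$ and can be removed by rescaling time. The words increasing and decreasing are used in the weak sense. With $V$ as in \eqref{V}, we split $[0,T)\times\RR$ into $\CC:=\{V>G\}$ and $\DD:=\{V=G\}$.

\begin{ass}\label{ass}
The gain $G$ is upper semi-continuous on $[0,T]\times\RR$, with $|G(t,x)|\le Ce^{C|x|}$, and $V$ is continuous on $[0,T)\times\RR$. There is $b:[0,T)\to\RR$ such that $\CC=\{(t,x):x>b(t)\}$, and $G$ is $C^{1,2}$ near each point $(t,b(t))$.
\end{ass}

This implies conditions (A.1)--(A.4), (C.4) and Assumption 2.1 of \cite{DA}; we follow the numbering of the 2013 preprint. The set $\DD$ is relatively closed and, by the strong Markov property, $V_t+V_{xx}=0$ in $\CC$. Put $H:=G_t+G_{xx}$. For a gain which is smooth across the boundary, the remaining conditions of \cite{DA} that concern us require that, for each $t<T$,
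\begin{itemize}
\item[]\textbf{(C.1)}\quad $H(t,b(t))<0$;
\item[]\textbf{(C.2a)}\quad $H_x(t,b(t))>0$;
\item[]\textbf{(C.2b)}\quad $V_x\ge G_x$ at the points of $\CC$ near $(t,b(t))$.
\end{itemize}
Under Assumption \ref{ass}, an increasing boundary is continuous if (C.1) holds, and a decreasing one is continuous if both (C.2a) and (C.2b) hold \cite[Theorems 3.2 and 3.3]{DA}.

Throughout the paper $1=A_0\le A_1\le A_2\le\dots$ is a given sequence. For an open interval $I$, let $C^A(I)$ be the set of $g\in C^\infty(I)$ such that on each compact subset of $I$
\begin{align*}
|g^{(n)}|\le (CnA_n)^n\qquad\text{for some $C$ and all $n\ge1$.}
\end{align*}
This is a vector space, it is closed under taking primitives, and it contains the real analytic functions, which correspond to $A_n\equiv1$. By the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{Ho}, the condition
\begin{align}\label{QA}
\sum_{n\ge1}\frac1{nA_n}=\infty
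\end{align}
holds if and only if $C^A(I)$ is \emph{quasi-analytic}, that is, no non-zero element vanishes to infinite order at a point.

We will identify value functions by the usual martingale argument, in the following form. Let $u\ge0$ and $K$ be continuous functions on $[t',t'']\times\RR$ with at most quadratic growth in $x$. We say that $(u,K)$ has \emph{property} (\textbf M) on $[t',t'']$ if, for each $(t,x)$,
\begin{align*}
u(t+s,X_s)+\int_0^sK(t+s',X_{s'})\,ds',\qquad 0\le s\le t''-t,
\end{align*}
is a $\mathsf P_x$-supermartingale, and is a martingale when stopped at $\tau_0(t,x):=\inf\{s\ge0:u(t+s,X_s)=0\}$. In that case optional sampling gives
\begin{align}\label{verif}
u(t,x)=\sup_{0\le\tau\le t''-t}\EE_x\Big[u(t'',X_\tau)I_{\{\tau=t''-t\}}+\int_0^\tau K(t+s,X_s)\,ds\Big].
\end{align}
By the Markov property, (\textbf M) passes from two adjacent intervals to their union. By the It\^o--Krylov formula \cite[Section 2.10]{Kr} and localisation, (\textbf M) holds if $u$ has locally bounded weak derivatives $u_t,u_x,u_{xx}$ on $(t',t'')\times\RR$ and
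\begin{align}\label{obst}
u_t+u_{xx}=-KI_{\{u>0\}}\ \text{ a.e.},\qquad K\le0\ \text{ on }\{u=0\}.
\end{align}

\section{Continuity and jumps of the free-boundary}

We start with the positive result. It needs no sign condition, and it uses the regularity of $G$ only near the upper end of a hypothetical jump. The extension argument in its proof is standard; it appears for instance in \cite[Lemma 2.2]{Mu}.

\begin{theorem}\label{th-cont}
Let Assumption \ref{ass} and \eqref{QA} hold, and let $b$ be decreasing on $[t_1,t_2]\subset[0,T)$. Then $b$ is left-continuous on $(t_1,t_2]$. It is right-continuous at each $t_0\in[t_1,t_2)$ for which $G(t_0,\cdot)$ is of class $C^A$ near $b(t_0)$.
\end{theorem}
\begin{proof}
Since $\DD$ is closed, $(t,b(t-))\in\DD$ for $t\in(t_1,t_2]$, and this gives left-continuity. Suppose that $b(t_0+)<b(t_0)$. Choose $b(t_0+)<x_1<b(t_0)<x_2$ with $G(t_0,\cdot)\in C^A((x_1,x_2))$. The function $V$ is continuous on $[t_0,t_2]\times[x_1,x_2]$ and solves $V_t+V_{xx}=0$ inside this rectangle. Extend its lateral values continuously to $[t_0-1,t_0]$ and solve the Cauchy--Dirichlet problem on $[t_0-1,t_2]\times[x_1,x_2]$ with terminal value $V(t_2,\cdot)$. By uniqueness the solution equals $V$ for $t\ge t_0$. Solutions of the heat equation are analytic in space, so $V(t_0,\cdot)$ is analytic on $(x_1,x_2)$. Hence $(V-G)(t_0,\cdot)\in C^A((x_1,x_2))$. This function is zero to the left of $b(t_0)$ and positive to the right, which contradicts quasi-analyticity.
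\end{proof}

Our main result is that \eqref{QA} cannot be weakened, even when (C.1) and (C.2b) hold globally.

\begin{theorem}\label{th-jump}
Suppose that \eqref{QA} fails and let $0<t_0<T$. There are a function $g\in C^A(\RR)$, analytic on $\RR\setminus\{0,1\}$ and with $|g''|\le1$, and a continuous function $h\ge0$ such that
\begin{align}\label{gain}
G(t,x)=g(x)-t+h(x)I_{\{t=T\}}
\end{align}
fulfils Assumption \ref{ass} and the following hold.
\begin{itemize}
\item[(i)] $H<0$ on $[0,T)\times\RR$ and $V_x\ge G_x$ in $\CC$.
\item[(ii)] The free-boundary is bounded and decreasing, with $b(t_0)=1$ and $b(t_0+)=0$.
\item[(iii)] The free-boundary is continuous at every $t\ne t_0$.
\end{itemize}
\end{theorem}

The construction has two ingredients. The first is a positive measure $m$ on $[1,\infty)$ such that
\begin{align}\label{m}
m([1,\infty))<1,\qquad \int e^{z\lambda}m(d\lambda)=\infty\quad\text{for all }z>0.
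\end{align}
For $j=0,1,2$ define
\begin{align*}
F_j(s,x):=\int\lambda^je^{-\lambda x-\lambda^2s}\,m(d\lambda),\qquad F:=F_0 .
\end{align*}
These functions are holomorphic for $\re s>0$ and $x\in\mathbb C$, with $F_x=-F_1$ and $F_{xx}=-F_s=F_2$. For $x<0$ the map $s\mapsto F(s,x)$ decreases strictly from $\infty$ to $0$, so there is a unique $\phi(x)>0$ with $F(\phi(x),x)=1$. The function $\phi$ is analytic and $\phi'=-F_1/F_2<0$. It maps $(-\infty,0)$ onto $(0,\infty)$, because $F(s,0)<1$ and $F(s,-\infty)=\infty$ for $s>0$. We set $\phi:=0$ on $[0,\infty)$ and
\begin{align}\label{k}
k(x):=\begin{cases}(F_1^2/F_2)(\phi(x),x),&x<0,\\ 1-\int e^{-\lambda x}m(d\lambda),&x\ge0.\end{cases}
\end{align}
Then $k$ is analytic on $\RR\setminus\{0\}$, and $0<k\le1$ by the Cauchy--Schwarz inequality. On $[0,\infty)$ it is concave and strictly smaller than $1$. The second ingredient is a function
\begin{align}\label{psi}
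\psi\in C^\infty(\RR),\qquad\psi=0\ \text{ on }(-\infty,1],\qquad 0<\psi''\le1\ \text{ on }(1,\infty).
\end{align}
The measure $m$ produces the lower end of the jump and $\psi$ produces the upper end.

\begin{prop}\label{pr-stop}
Let $0<t_0<T$, let \eqref{m} and \eqref{psi} hold, and suppose that $k\in C^\infty(\RR)$. Put $f:=k+\psi''$, take $g$ with $g''=1-f$, and set
\begin{align*}
W(s,x):=\int_0^s\big(1-F(s',x)\big)^+ds',\qquad h(x):=\psi(x)+W(T-t_0,x).
\end{align*}
Then \eqref{gain} fulfils Assumption \ref{ass} and (i), (ii) of Theorem \ref{th-jump}.
\end{prop}
\begin{proof}
We have $H=-f<0$ for $t<T$. We construct $u=V-(g-t)$ separately after and before $t_0$.

\emph{Step 1: after the jump.} The function $W$ is continuous, $0\le W\le s$, and $W>0$ exactly when $s>\phi(x)$. In that region, for $x\ne0$,
\begin{align}\label{Wx}
W_x=\int_{\phi(x)}^sF_1(s',x)\,ds'=\int\frac1\lambda\Big(e^{-\lambda x-\lambda^2\phi(x)}-e^{-\lambda x-\lambda^2s}\Big)m(d\lambda)\in[0,1].
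\end{align}
Differentiating again gives $W_{xx}=-F_1(\phi(x),x)\phi'(x)+F(s,x)-1$ for $x<0$, and $W_{xx}=F(s,x)-F(0,x)$ for $x>0$. In both cases $W_s+W_{xx}=k$.

For $x<0$ the measure $e^{-\lambda x-\lambda^2\phi(x)}m(d\lambda)$ has mass one, and as $x\uparrow0$ its density with respect to $m$ tends to $1$ locally uniformly. Since $1/\lambda$ vanishes at infinity, \eqref{Wx} shows that $W_x$ is continuous across $x=0$. So is $W_{xx}=k-W_s$. On the curve $s=\phi(x)$, $x<0$, we have $W=W_s=W_x=0$. Therefore
\begin{align}\label{uafter}
u(t,x):=\psi(x)+W(t-t_0,x),\qquad t\ge t_0,
\end{align}
satisfies \eqref{obst} with $K=-f$, and $(u,-f)$ has property (\textbf M) on $[t_0,T]$. Moreover $u_x\ge0$, and for $t>t_0$ we have $u(t,x)>0$ exactly when $x>b(t):=\phi^{-1}(t-t_0)$. In particular $b(t_0+)=0$.

\emph{Step 2: before the jump.} For $t\le t_0$ define
\begin{align*}
u(t,x):=\sup_{0\le\tau\le t_0-t}\EE_x\Big[\big(\psi(X_\tau)-(t_0-t-\tau)\big)^+-\int_0^\tau f(X_s)\,ds\Big].
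\end{align*}
This agrees with \eqref{uafter} at $t_0$. The data are continuous and of polynomial growth, so $u$ is continuous and the standard theory applies (cf.~\cite[Section 3.1]{Kr} and \cite{PS}). The process $\psi(X_s)-\int_0^sf(X_{s'})ds'$ has drift $-k<0$. This gives the upper bound in
\begin{align}\label{sandwich}
\psi(x)-\EE_x\int_0^{t_0-t}k(X_s)\,ds\le u(t,x)\le\psi(x),
\end{align}
and the choice $\tau=t_0-t$ gives the lower bound. For $t<t_0$ the left-hand side is strictly larger than $\psi(x)-(t_0-t)$. Hence the continuation set of this auxiliary problem is $\{u>0\}$. It follows that $(u,-f)$ has property (\textbf M) on intervals ending at $t_0$, and that $u$ is a smooth solution of $u_t+u_{xx}=f$ in $\{u>0,\ t<t_0\}$.

Now (\textbf M) holds on $[0,T]$ and $u(T,\cdot)=h$. By \eqref{verif} and Dynkin's formula for $g(x)-t$, we get $V=g-t+u$.

\emph{Step 3: shape of $\{u>0\}$ before the jump.} Let $t\le t_0$ and $\eps>0$. Use the martingale property from $(t-\eps,x)$ at $\tau=\tau_0(t-\eps,x)\wedge(t_0-t)$, then $u\le\psi$ and \eqref{verif}. This gives
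\begin{align}\label{mono}
u(t-\eps,x)\le\EE_x\Big[\psi(X_\tau)I_{\{\tau=t_0-t\}}-\int_0^\tau f(X_s)\,ds\Big]\le u(t,x).
\end{align}

Next suppose that $t<t_0$ and $u(t,x)>0$, and take $\tau=\tau_0(t,x)\wedge(t_0-t)$. By \eqref{sandwich}, $u$ vanishes for $x\le1$ up to time $t_0$, so $X_\tau\ge1$. The martingale property from $(t,x)$, the supermartingale property from $(t-\eps,x)$ and \eqref{sandwich} yield
\begin{align*}
u(t,x)-u(t-\eps,x)&\le\EE_x\Big[\big(\psi(X_\tau)-u(t_0-\eps,X_\tau)\big)I_{\{\tau=t_0-t\}}\Big]\\
&\le\EE_x\int_0^\eps k(X_{\tau+s})\,ds.
\end{align*}
Divide by $\eps$ and let $\eps\downarrow0$. Since $k$ is concave on $[1,\infty)$ and $\EE_xX_\tau=x$, we obtain $u_t(t,x)\le\EE_xk(X_\tau)\le k(x)$. Thus $u_{xx}=f-u_t\ge\psi''\ge0$ wherever $u>0$.

A convex function cannot be positive inside an interval and vanish at both ends. So $\{u(t,\cdot)>0\}$ has no bounded component. By \eqref{sandwich} it contains all large $x$, hence it is a half-line $(b(t),\infty)$ with $1\le b(t)<\infty$. By convexity $u_x\ge0$ there. Finally $b$ is decreasing on $[0,t_0]$ by \eqref{mono}, and $b(t_0)=1$ because $u(t_0,\cdot)=\psi$.
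\end{proof}

By \eqref{uafter}, $(V-G)_t(t_0+,x)=k(x)>0$ for $0\le x\le1$. So the smooth fit across the jump, on which \cite{Pe} relies, does fail here. It remains to make the two formulae in \eqref{k} join within the class $C^A$. This is done in Section 4, where we prove the next statement.

\begin{prop}\label{pr-reg}
If \eqref{QA} fails, there are $m$ and $\psi$ satisfying \eqref{m} and \eqref{psi} such that $k,\psi''\in C^A(\RR)$ and $\psi$ is analytic on $(1,\infty)$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{th-jump}]
Propositions \ref{pr-stop} and \ref{pr-reg} give everything except (iii). After $t_0$ the boundary is $\phi^{-1}(t-t_0)$, which is analytic. A jump at $t<t_0$ would have $b(t)>1$. Since $g$ is analytic on $(1,\infty)$, this is excluded by Theorem \ref{th-cont} with $A_n\equiv1$.
\end{proof}

The two theorems together give the threshold.

\begin{coroll}
Consider all problems \eqref{V} which fulfil Assumption \ref{ass} and (C.1), have a decreasing free-boundary, and have $G(t,\cdot)\in C^A(\RR)$ for every $t<T$. The free-boundary is continuous in all of them if and only if \eqref{QA} holds.
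\end{coroll}

If one only asks for $C^\infty$ regularity, the discontinuity of \eqref{gain} at maturity can be removed. One can also choose which of (C.2a) and (C.2b) to retain.

\begin{coroll}\label{cor-smooth}
Let $0<t_0<T$. There are gains $G^1,G^2\in C^\infty([0,T]\times\RR)$, each fulfilling Assumption \ref{ass} and (C.1), whose free-boundaries are decreasing and jump at $t_0$. The first satisfies (C.2b) and the second satisfies (C.2a).
\end{coroll}
\begin{proof}
Take $u,f,b$ from the construction above, say with $A_n=n+1$, and fix $t_1\in(t_0,T)$. The function
\begin{align*}
\hat u(t,x):=\psi(x)+\int_{\phi(x)}^{t-t_0}\big(1-F(s,x)\big)ds,\qquad t>t_0,
\end{align*}
is analytic for $x<0$. For $x>b(t)$ it equals $u$, which solves $u_t+u_{xx}=f$. So $\hat u$ is smooth, and $\hat u=\hat u_x=0$ at $x=b(t)$.

Let $\chi\in C^\infty([0,T])$ be positive on $[0,T)$, equal to $1$ on $[0,t_1]$ and equal to $e^{-1/(T-t)}$ near $T$. Let $\zeta:\RR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define
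\begin{align*}
H^1(t,x):=-\chi(t)f(x)-\chi'(t)\,\hat u(t,x)\,\zeta\Big(\frac{x-b(t)}{\eps(T-t)}\Big),\qquad t_1<t<T,
\end{align*}
with $H^1:=-f$ for $t\le t_1$ and $H^1:=0$ for $t\ge T$. This function is smooth, because $\chi$ is flat at $T$, and it has at most quadratic growth. On $\DD$ its second term has bounded support and is $O(\eps^2\chi)$, since $|\chi'|\le C\chi/(T-t)^2$. Fix $\eps>0$ so small that $H^1<0$ on $\DD$. Then $(\chi u,H^1)$ satisfies \eqref{obst} on $[t_1,T]$ and equals $(u,-f)$ on $[0,t_1]$, so it has property (\textbf M) on $[0,T]$.

The function $G^1(t,x):=-\EE_x\int_0^\infty H^1(t+s,X_s)ds$ solves $G^1_t+G^1_{xx}=H^1$ on $\RR^2$ and is therefore smooth. By \eqref{verif} its value function is $V^1=G^1+\chi u$. Its boundary is $b$, and (C.1) and (C.2b) hold.

For $c>0$ put $G^2(t,x):=e^{-cx-c^2t}G^1(t,x+2ct)$. By Girsanov's theorem $V^2$ is obtained from $V^1$ by the same formula, and by direct calculation so is $H^2$ from $H^1$. The new boundary is $b(t)-2ct$. Along it $H^2<0$ and
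\begin{align*}
H^2_x=e^{-cx-c^2t}\chi(t)\,(cf-f')(b(t)).
\end{align*}
Since $b$ is bounded and $f>0$, this is positive for all $t<T$ when $c$ is large.
\end{proof}

Thus neither condition can be omitted from \cite[Theorem 3.3]{DA}. By that theorem (C.2b) fails for $G^2$. Hence (C.2b) does not follow from the local smoothness of $G$ and the one-sided shape of $\CC$, contrary to a remark in Section 2 of the preprint. The theorem itself assumes (C.2b) and is unaffected.

\section{Regularity at the ends of the jump}

We now prove Proposition \ref{pr-reg}, and we first describe the idea. For $x<0$, $k(x)$ is the squared mean divided by the second moment of the probability measure $e^{-\lambda x-\lambda^2\phi(x)}m(d\lambda)$. We choose $m$ so that, as $x\uparrow0$, this measure splits into two parts. The first is close to a truncation of $e^{-\lambda x}m(d\lambda)$, of mass $\beta$ say. The second is a narrow Gaussian peak of mass about $1-\beta$ which escapes to infinity. The peak dominates both moments, so $k\approx1-\beta$, and this matches the formula for $x\ge0$. To bound derivatives we split the error into a small term, holomorphic on a large disc, and a much smaller term, holomorphic on a small disc.

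\begin{proof}[Proof of Proposition \ref{pr-reg}]
\emph{Step 1: a regular weight.} The function $\gamma(y):=1/A_{\lceil e^y\rceil}$, $y\ge0$, is decreasing. It is integrable because \eqref{QA} fails, and so $y\gamma(y)$ is bounded. Hence
\begin{align}\label{An}
A_n\ge c\log(n+1),\qquad\text{and}\qquad A_n\ge1/\gamma(y)\ \text{ whenever } n\ge e^y.
\end{align}
Set $a_j:=\gamma(j/2)+e^j\gamma(e^j/10)$ for $j\ge0$ and $a_j:=1$ for $j<0$. Then $\sum_{j\ge0}a_j<\infty$. On the strip $|\operatorname{Im}\kappa|<3$ define the holomorphic function
\begin{align*}
\Theta(\kappa):=\sum_{j\in\mathbb Z}\frac{a_j}{\cosh((\kappa-j)/100)} .
\end{align*}
For real $a$ and complex $a'$ one has $|\cosh(a+a')/\cosh a-1|\le e^{|a'|}-1$. Applying this to each term gives
\begin{align}\label{slow}
|\Theta(\kappa)-\Theta(\kappa_1)|\le\Theta(\kappa_1)/10\qquad\text{for }\kappa_1\in\RR,\ |\kappa-\kappa_1|\le2 .
\end{align}
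By Cauchy's estimate $|\Theta'|\le\Theta/20$ on $\RR$. On the real line $\Theta$ is bounded, integrable at $+\infty$ and bounded away from zero at $-\infty$. Define the holomorphic functions
\begin{gather*}
r(\kappa):=\int_\kappa^{+\infty}\Theta,\qquad\theta(\kappa):=e^{-\kappa}\Theta(\kappa),\qquad z(\kappa):=r(\kappa)+\theta(\kappa),\\
\xi:=e^\kappa,\qquad L:=e^\xi,\qquad N:=L\theta .
\end{gather*}
On $\RR$ we have $\theta'<0$ and $z'<0$, and $z$ maps $\RR$ onto $(0,\infty)$.

From now on $\kappa_1$ is a large real number, and the subscript $1$ denotes the value of these functions at $\kappa_1$. The positive constants $c,C$ and those implicit in $O(\cdot)$ do not depend on $\kappa_1$ or on the order $n$ of differentiation. How large $\kappa_1$ must be does not depend on $n$ either. From $\Theta_1\ge\frac9{10}a_{\lfloor\kappa_1\rfloor}$ and $\Theta_1\ge ce^{-\kappa_1/20}$ we get
\begin{align}\label{lower}
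\Theta_1\ge\max\big\{\tfrac14\gamma(\kappa_1/2),\,\xi_1^{-1}\big\},\qquad\theta_1\ge\max\big\{\tfrac14\gamma(\xi_1/10),\,\xi_1^{-2}\big\}.
\end{align}
We use the two discs
\begin{align*}
\Delta:=\{|\kappa-\kappa_1|<1/10\},\qquad\Delta':=\{|\kappa-\kappa_1|<\eps/\xi_1\},
\end{align*}
where $\eps>0$ is a constant to be fixed in Step 5. On $\Delta$ we have $|\xi-\xi_1|\le0.11\,\xi_1$, and therefore
\begin{align}\label{big}
|L|\ge|N|\ge e^{4\xi_1/5}.
\end{align}
There we also have $\theta'=O(\theta_1)$, so \eqref{slow} gives $|z'+\Theta_1|\le\Theta_1/5$. Hence $z$ is injective on $\Delta$, and $z(\Delta)$ and $z(\Delta')$ contain the discs centred at $z_1$ with radii $\Theta_1/20$ and $\eps\theta_1/2$, respectively.

\emph{Step 2: admissible errors, and the function $\psi$.} Let $R$ be holomorphic on $\Delta$ and $S$ on $\Delta'$, with
\begin{align}\label{RS}
R=O\big(e^{-\xi_1/4}\big),\qquad S=O\big(\exp(-e^{\xi_1/5})\big).
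\end{align}
Regarding them as functions of $z$, we claim that
\begin{align}\label{cauchy}
|R^{(n)}(z_1)|+|S^{(n)}(z_1)|\le C^{n+1}n!\,A_n^n\,e^{-\xi_1/8},\qquad n\ge0 .
\end{align}
Indeed, by \eqref{An} and \eqref{lower}, $\Theta_1^{-n}\le(4A_n)^n$ if $n\ge\sqrt{\xi_1}$, while $\Theta_1^{-n}\le\xi_1^{\sqrt{\xi_1}}\le e^{\xi_1/8}$ for smaller $n$. Likewise $\theta_1^{-n}\le(4A_n)^n$ if $n\ge e^{\xi_1/10}$, while $\theta_1^{-n}\le\exp(2\kappa_1e^{\xi_1/10})\le\exp(\frac12e^{\xi_1/5})$ for smaller $n$. Cauchy's estimates on the two discs now give \eqref{cauchy}.

Define $\psi''(1+z(\kappa)):=1/L(\kappa)$ for $\kappa\in\RR$, and $\psi'':=0$ on $(-\infty,1]$. On $(1,\infty)$ this function is analytic with values in $(0,1)$. By \eqref{big} we may apply \eqref{cauchy} to $R=1/L$. So all derivatives of $\psi''$ tend to zero at $1$, and $\psi''\in C^A(\RR)$. Integrating twice from $1$ gives $\psi$.

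\emph{Step 3: the measure.} For $\lambda>1$ let $\rho(\lambda):=r(\log\log\lambda)$, so that $-\lambda\rho'(\lambda)=\theta(\log\log\lambda)$. On $[\lambda_0,\infty)$ define
\begin{align*}
m(d\lambda):=\sqrt{\frac{-\rho'(\lambda)}{2\pi}}\;e^{-\lambda\rho(\lambda)}d\lambda,\qquad m^*(d\lambda):=e^{-\lambda/\log\lambda}d\lambda .
\end{align*}
Here $\lambda_0\ge3$ is fixed so large that $m^*$ has mass at most $1/20$ and, for $\lambda\ge\lambda_0$,
\begin{align}\label{l0}
-\rho'(\lambda)\le1,\qquad\rho(\lambda)-r(\log\log\lambda+1)\ge1/\log\lambda .
\end{align}
This is possible because the last difference is at least $\frac9{10}\Theta(\log\log\lambda)\ge c(\log\lambda)^{-1/20}$. Then $m\le m^*$. Also $\rho(\lambda)\to0$ and $-\rho'(\lambda)\ge c\lambda^{-2}$, so \eqref{m} holds.

For $n\ge1$ and a suitable $C$, the function $\lambda^ne^{-\lambda/(2\log\lambda)}$ is at most $1$ for $\lambda\ge Cn^2$, and at most $(2n\log(Cn^2))^n$ for $\lambda_0\le\lambda\le Cn^2$. By \eqref{An} it follows that
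\begin{align}\label{moments}
\int\lambda^nm^*(d\lambda)\le\big(Cn\log(n+1)\big)^n\le(C'nA_n)^n .
\end{align}

Set $\Lambda:=e^{\xi_1/4}$. If $\lambda_0\le\lambda\le\Lambda$, then $\log\log\lambda+1\le\kappa_1-1/3$. For $\kappa\in\Delta$ this gives
\begin{align*}
r(\log\log\lambda+1)\ge r_1+0.3\,\Theta_1\ge z_1+0.12\,\Theta_1\ge\re z(\kappa).
\end{align*}
Hence, by \eqref{l0},
\begin{align}\label{dom}
|e^{\lambda z(\kappa)}|\,m(d\lambda)\le m^*(d\lambda)\qquad\text{on }[\lambda_0,\Lambda],\ \text{ for }\kappa\in\Delta .
\end{align}
In particular the entire function $\beta(z):=\int_{\lambda_0}^\Lambda e^{\lambda z}m(d\lambda)$ satisfies $|\beta|\le1/20$ on $z(\Delta)$.

\emph{Step 4: an approximation on the large disc.} For $\kappa\in\Delta$ and complex $w$ with $|w|<2$, put
\begin{align*}
s:=\frac\theta L+\frac w{L^2},\qquad\Phi(\lambda):=\lambda z-\lambda^2s-\lambda\rho(\lambda).
\end{align*}
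Thus $\Phi$ is the exponent in the integral for $F_j(s,-z)$. That integral need not converge, since $\re s$ changes sign on $\Delta$, so we build a substitute for it.

For $|v-1|\le1/2$ let $\kappa^v:=\kappa+\log(1+\xi^{-1}\log v)$ and
\begin{align*}
q_\kappa(v):=1+\frac{r(\kappa)-r(\kappa^v)}{\theta(\kappa)},\qquad\Psi_\kappa(v):=v\big(q_\kappa(v)-v\big).
\end{align*}
When $\kappa=\kappa_1$ we also use these formulae for all real $v>1/L_1$. We have
\begin{align}\label{q}
q_\kappa(1)=q_\kappa'(1)=1,\qquad q_\kappa'(v)=\frac{\theta(\kappa^v)}{v\,\theta(\kappa)} .
\end{align}
So $\Psi_\kappa(1)=\Psi_\kappa'(1)=0$. For $|v-1|\le1/2$ we have $vq'_\kappa(v)=1+O(1/\xi_1)$, and hence $\Psi_\kappa(v)=v(1+\log v-v)+O(1/\xi_1)$. By Cauchy's estimates $\alpha:=-\Psi_\kappa''(1)=1+O(1/\xi_1)$, and $\Psi_\kappa'''$ is bounded for $|v-1|\le1/4$.

Let $\sqrt N:=e^{\xi/2}\sqrt\theta$, all other square roots being principal, and write $v=1+y/\sqrt N$ with $y$ real. By Taylor's formula there is a constant $\delta\in(0,1/4)$ such that, for $|y|\le\delta|N|^{1/2}$,
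\begin{align}\label{gauss}
N\Psi_\kappa(v)=-\tfrac12\alpha y^2+O\big(|y|^3|N|^{-1/2}\big),\qquad\re\big(N\Psi_\kappa(v)\big)\le-\tfrac14y^2 .
\end{align}
By \eqref{big} this range contains $[-\Lambda,\Lambda]$. For $j=0,1,2$ define
\begin{align}\label{P}
P_j(w,\kappa):=L^{-j}\!\int_{\lambda_0}^\Lambda\lambda^je^{\lambda z-\lambda^2s}m(d\lambda)+\int_{-\Lambda}^\Lambda v^j\sqrt{\frac{q_\kappa'(v)}{2\pi}}\;e^{N\Psi_\kappa(v)-wv^2}dy .
\end{align}
The limits of integration depend only on $\kappa_1$, so $P_j$ is holomorphic in $(w,\kappa)$.

By \eqref{big}, $\Lambda^2|s|\le e^{-3\xi_1/10}$. Together with \eqref{dom}, this shows that the first term of \eqref{P} is $\beta(z)+O(e^{-\xi_1/4})$ if $j=0$, and $O(1/|L|)$ if $j=1,2$. By \eqref{q} and \eqref{gauss}, the integrand of the second term differs from $(2\pi)^{-1/2}e^{-w-\alpha y^2/2}$ by $O\big((1+|y|^3)e^{-y^2/4}|N|^{-1/2}\big)$. Therefore
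\begin{align}\label{P0}
P_j=P_j^0+O\big(e^{-\xi_1/4}\big),\qquad P_j^0:=\beta(z)I_{\{j=0\}}+\alpha^{-1/2}e^{-w}.
\end{align}

\emph{Step 5: comparison on the small disc.} Let $\kappa\in\Delta'$ and $|w|<2$. Then $|\xi-\xi_1|\le2\eps$. Once $\kappa_1$ is large, depending on $\eps$, the ratios $L/L_1$, $\sqrt N/\sqrt{N_1}$ and $sL_1/\theta_1$ are all $1+O(\eps)$, and $z-z_1=O(\eps\theta_1)$. These implicit constants do not depend on $\eps$. For small $\eps$ we thus have $\re s>0$, so that
\begin{align*}
\hat P_j(w,\kappa):=L^{-j}F_j(s,-z)
\end{align*}
is holomorphic. We claim that, for a suitable $\eps$,
\begin{align}\label{Phat}
\hat P_j=P_j+O\big(\exp(-e^{\xi_1/5})\big).
\end{align}

The definitions give $\lambda z_1-\lambda^2\theta_1/L_1-\lambda\rho(\lambda)=N_1\Psi_{\kappa_1}(\lambda/L_1)$. Hence
\begin{align}\label{pert}
\Phi(L_1v)=N_1\Big[\Psi_{\kappa_1}(v)+O(\eps)\big(|v|+|v|^2\big)\Big],
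\end{align}
both for real $v>1/L_1$ and for $|v-1|\le1/2$. Since $\theta$ decreases on $\RR$, \eqref{q} shows that $q'_{\kappa_1}(v)\ge1/v$ for real $v<1$ and $q'_{\kappa_1}(v)\le1/v$ for $v>1$. So $q_{\kappa_1}(v)\le1+\log v$, and
\begin{align}\label{valley}
\Psi_{\kappa_1}(v)\le-c\,v(1+v)\qquad\text{for real }v>1/L_1\text{ with }|v-1|\ge\delta,
\end{align}
where $c$ depends only on $\delta$.

The density of $m$ is holomorphic in $|\lambda-L_1|<L_1/2$. In the integral defining $F_j(s,-z)$ we may therefore replace the segment $[(1-\delta)L_1,(1+\delta)L_1]$ by the polygonal path with vertices
\begin{align*}
(1-\delta)L_1,\qquad L\Big(1-\delta\frac{|N|^{1/2}}{\sqrt N}\Big),\qquad L\Big(1+\delta\frac{|N|^{1/2}}{\sqrt N}\Big),\qquad(1+\delta)L_1 .
\end{align*}
On its first and last sides $\lambda/L_1=1\mp\delta+O(\eps)$, and $\Psi_{\kappa_1}'$ is bounded there. By \eqref{pert} and \eqref{valley} we can fix $\eps$ so small that $\re\Phi(\lambda)\le-c\,\theta_1|\lambda|$ on these two sides, on $[\Lambda,(1-\delta)L_1]$ and on $[(1+\delta)L_1,\infty)$. These four pieces contribute $O(\theta_1^{-3}e^{-c\theta_1\Lambda/2})$ to $\hat P_j$. This is within the error in \eqref{Phat}, since $\theta_1\ge\xi_1^{-2}$ and $\Lambda=e^{\xi_1/4}$.

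The interval $[\lambda_0,\Lambda]$ gives the first term of \eqref{P}. On the middle side $\lambda=Lv$, with $v=1+y/\sqrt N$ and $|y|\le\delta|N|^{1/2}$. There $\log\log\lambda=\kappa^v$, so that
\begin{align*}
\Phi(\lambda)=N\Psi_\kappa(v)-wv^2,\qquad\sqrt{-\rho'(\lambda)}\,d\lambda=\sqrt{q_\kappa'(v)}\,dy .
\end{align*}
Thus the part $|y|\le\Lambda$ gives the second term of \eqref{P}, and the rest is $O(e^{-\Lambda^2/4})$ by \eqref{gauss}. This proves \eqref{Phat}.

\emph{Step 6: conclusion.} Let $\mathcal U$ be the set of triples $p=(p_0,p_1,p_2)$ of holomorphic functions on $|w|<2$ with $|p_j(w)-e^{-w}|\le1/10$. On $|w|=1$ we have $|e^{-w}-1|\ge3-e>1/4$. By Rouch\'e's theorem, for $p\in\mathcal U$ the equation $p_0(w)=1$ has exactly one root in $|w|<1$, and this root is simple. Also $|p_2|\ge1/4$ on $|w|\le1$. The value of $p_1^2/p_2$ at the root is
\begin{align*}
Q(p):=\frac1{2\pi i}\oint_{|w|=1}\frac{p_1^2}{p_2}\,\frac{p_0'}{p_0-1}\,dw .
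\end{align*}
This formula shows that $Q$ is Lipschitz on $\mathcal U$ for the supremum norm, and that it preserves holomorphic dependence on $\kappa$.

Since $|\beta|\le1/20$ and $\alpha=1+O(1/\xi_1)$, the triples $P^0$ and $P$ lie in $\mathcal U$ for $\kappa\in\Delta$, and so does $\hat P$ for $\kappa\in\Delta'$. From \eqref{P0} we read off $Q(P^0)=1-\beta(z)$. For real $\kappa\in\Delta'$ the root of $\hat P_0=1$ is real, by uniqueness. The corresponding $s$ is positive and solves $F(s,-z)=1$, so $s=\phi(-z)$ and $Q(\hat P)=k(-z)$. Consequently, for real $z$ near $z_1$,
\begin{gather*}
k(-z)=1-\beta(z)+R(z)+S(z),\\
R:=Q(P)-Q(P^0),\qquad S:=Q(\hat P)-Q(P).
\end{gather*}
By \eqref{P0} and \eqref{Phat}, $R$ and $S$ satisfy \eqref{RS}. So \eqref{cauchy} gives, for all $n\ge0$,
\begin{align}\label{final}
\Big|(-1)^nk^{(n)}(-z_1)-I_{\{n=0\}}+\int_{\lambda_0}^\Lambda\lambda^ne^{\lambda z_1}m(d\lambda)\Big|\le C^{n+1}n!\,A_n^n\,e^{-\xi_1/8}.
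\end{align}

As $\kappa_1$ runs over all large real numbers, $-z_1$ covers an interval $(-z_0,0)$. By \eqref{moments}, \eqref{dom} and \eqref{final}, $|k^{(n)}|\le(CnA_n)^n$ on this interval for $n\ge1$. The same bound holds on $(0,\infty)$ by \eqref{k} and \eqref{moments}. Finally let $\kappa_1\to\infty$ in \eqref{final}. By \eqref{dom} and dominated convergence,
\begin{align*}
(-1)^nk^{(n)}(0-)=I_{\{n=0\}}-\int\lambda^nm(d\lambda)=(-1)^nk^{(n)}(0+),\qquad n\ge0 .
\end{align*}
Hence $k$ is smooth at $0$. Since it is analytic elsewhere, $k\in C^A(\RR)$.
\end{proof}

The construction relies on the exponential martingales of Brownian motion, and Step 1 uses the monotonicity of $(A_n)$. We make no claim for general diffusions, or for Denjoy--Carleman classes that cannot be defined by an increasing sequence $(A_n)$.

\begin{thebibliography}{99}
\bibitem{CDP} \textsc{Cai, C., De Angelis, T.\ \emph{and} Palczewski, J.}\ (2021). On the continuity of optimal stopping surfaces for jump-diffusions. arXiv:2109.10810.
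\bibitem{CP} \textsc{Cox, A.M.G.\ \emph{and} Peskir, G.}\ (2015). Embedding laws in diffusions by functions of time. \emph{Ann.~Probab.}~\textbf{43} (2481--2510).
\bibitem{CW} \textsc{Cox, A.M.G.\ \emph{and} Wang, J.}\ (2013). Root's barrier: construction, optimality and applications to variance options. \emph{Ann.~Appl.~Probab.}~\textbf{23} (859--894).
\bibitem{DA} \textsc{De Angelis, T.}\ (2015). A note on the continuity of free-boundaries in finite-horizon optimal stopping problems for one dimensional diffusions. \emph{SIAM J.~Control Optim.}~\textbf{53} (167--184). Preprint (2013): arXiv:1305.1125.
\bibitem{DL} \textsc{De Angelis, T.\ \emph{and} Lamberton, D.}\ (2024). A probabilistic approach to continuous differentiability of optimal stopping boundaries. arXiv:2405.16636.
\bibitem{DS} \textsc{De Angelis, T.\ \emph{and} Stabile, G.}\ (2019). On Lipschitz continuous optimal stopping boundaries. \emph{SIAM J.~Control Optim.}~\textbf{57} (402--436).
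\bibitem{DNS} \textsc{Delarue, F., Nadtochiy, S.\ \emph{and} Shkolnikov, M.}\ (2022). Global solutions to the supercooled Stefan problem with blow-ups: regularity and uniqueness. \emph{Probab.~Math.~Phys.}~\textbf{3} (171--213).
\bibitem{EKM} \textsc{Engelstein, M., Kim, I.\ \emph{and} Munoz, S.}\ (2025). Regularity of the free boundary for the supercooled Stefan problem in arbitrary dimensions. arXiv:2512.10136.
\bibitem{Ho} \textsc{H\"ormander, L.}\ (1990). The Analysis of Linear Partial Differential Operators I, 2nd ed. \emph{Springer, Berlin}.
\bibitem{Kr} \textsc{Krylov, N.V.}\ (1980). Controlled Diffusion Processes. \emph{Springer, New York}.
\bibitem{Le} \textsc{Lerche, H.R.}\ (1986). Boundary Crossing of Brownian Motion. \emph{Lecture Notes in Statistics} \textbf{40}, Springer.
\bibitem{Mu} \textsc{Munoz, S.}\ (2025). Free boundary regularity and well-posedness of physical solutions to the supercooled Stefan problem. arXiv:2506.18741.
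\bibitem{Pe} \textsc{Peskir, G.}\ (2019). Continuity of the optimal stopping boundary for two-dimensional diffusions. \emph{Ann.~Appl.~Probab.}~\textbf{29} (505--530).
\bibitem{PS} \textsc{Peskir, G.\ \emph{and} Shiryaev, A.}\ (2006). Optimal Stopping and Free-Boundary Problems. \emph{Birkh\"auser, Basel}.
\bibitem{RS} \textsc{Robbins, H.\ \emph{and} Siegmund, D.}\ (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann.~Math.~Statist.}~\textbf{41} (1410--1429).
\bibitem{Sch} \textsc{Schaeffer, D.G.}\ (1977). Some examples of singularities in a free boundary. \emph{Ann.~Scuola Norm.~Sup.~Pisa Cl.~Sci.}~(4) \textbf{4} (133--144).
\end{thebibliography}
\end{document}
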